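\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Stealthy Leaders in Safe Formation Control:\\ Sharp Limits on a Fixed Sensing Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A formation is often steered by a few informed agents whose identity should stay hidden. We study how well this can be done by arbitrary randomized sampled-data controllers on a fixed connected sensing graph, without pre-shared secrets. A computationally unbounded observer may watch any set of agents within a budget. The $N$ agents start at rest in formation and must carry out one of $M$ feasible, mutually exclusive missions, known only to the leaders. First, a law under which every set of $k$ leaders succeeds in perfect anonymity exists if and only if $k>N-n_*$, where $n_*$ is the size of the largest group that no observer can split. Second, let agent $i$ lead independently with probability $b_i$, and require each role to be $\mu$-Gaussian differentially private against an observer that can also falsify what is sensed of the watched agents. We identify a graph norm $\|b\|_\GG$ such that the optimal success probability for two missions is $\Phi(\mu\|b\|_\GG)+O(\mu)$, with an absolute constant. When $M\to\infty$ and $\mu\log M\to0$, it jumps from $0$ to $1$ at $\mu\|b\|_\GG=\sqrt{2\log M}$. The bounds meet because of a min--max theorem for placing noise on a graph. They are attained by saturated double integrators with exact relative position sensing and a common clock, without velocity measurements or radio, while safety and connectivity are preserved.
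\end{abstract}

\end{frontmatter}

\section{Introduction}

Formation control asks a team of agents to hold a shape using local measurements \cite{Oh2015}. In many tasks only some agents know where the team should go, and the others are drawn along by their neighbors, as happens in animal groups \cite{Couzin2005}. These leaders are the obvious point of attack. In their treatment of safe region formation control, Rai and Mou \cite{RaiMou2023} therefore work with \emph{stealthy leaders}. Such agents know the target region and the reference velocity, but share the dynamics of the followers and are meant to be indistinguishable from them. The analysis in \cite{RaiMou2023} concerns convergence and safety, and leaves this last property informal. Identical dynamics do not ensure it. The nominal law there adds a deterministic term to a leader's input, which anyone watching that agent and its neighbors can recover. This raises the question of whether \emph{any} controller lets leaders steer while hiding them, and at what cost.

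Three lines of work bear on the question. First, leaders can be detected from trajectories under particular swarm models \cite{Sun2014,Matmon2025}, and flocking parameters have been trained to mislead a learned detector \cite{Zheng2020}. Differential privacy has been used to protect robot types \cite{Prorok2017} and trajectories \cite{Hawkins2020}. These works do not bound what an arbitrary controller can do. Second, anonymous communication is well studied. Shared keys give perfect anonymity \cite{Chaum1988}, and local broadcast supports private transmission under a connectivity condition \cite{Franklin1995}. When every message is public, a secret can be leaked only at a cost in suspicion \cite{Brody2014}, and Jakobsen \cite{Jakobsen2014} found the corresponding capacity. Third, differentially private summation has error of order $\sqrt N$ when all messages are public \cite{Beimel2008}, against constant order with secure aggregation \cite{Dwork2006}. Between these extremes, Ghazi et al.\ \cite{Ghazi2025} study trust graphs. They bound the error above by a covering program and below by a packing number, and the two bounds do not agree in general.

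A formation also lies between the extremes. Its agents sense only their neighbors, and an observer watches only some of them, without the team knowing which. For this setting we obtain matching bounds on every fixed connected sensing graph and for every observation budget. The contributions are as follows. First, we find the exact number of leaders needed for perfect anonymity (Theorem~\ref{thm:perfect}). Second, when a small leakage $\mu$ per role is allowed, we show that the graph, the budget and the leader probabilities affect the optimal success probability through a single norm (Theorem~\ref{thm:main}). Against an observer that can falsify sensing, the result includes the leading constant for two missions and, when $\mu\log M\to0$, for many. For two missions, an observer that only watches already forces the same order. Third, the bounds are attained under the practical constraints of \cite{RaiMou2023}: input saturation, no velocity measurements, collision avoidance and connectivity preservation.

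The overall strategy is built on \emph{fenced} sets, which are groups whose entire interaction with the rest of the team can be watched. Leaders in disjoint fenced sets cannot hide behind the same randomness, which limits their joint influence under any controller. Conversely, a leader is hidden if every fenced set around it contains enough noise. We prove that these two conditions are exactly dual. The masking used by our controllers is due to \cite{Chaum1988,Franklin1995}, and distributed Gaussian noise to \cite{Dwork2006}. The duality proof uses greedy and uncrossing ideas from source location \cite{Arata2002,Sakashita2009}. One step of the converse is a form of concurrent composition \cite{Vadhan2023} (see also \cite{Kairouz2015}), which we prove for general action spaces.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} gives the controllers and the results, Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

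\textit{Notations:} $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\psi=\varphi\circ\Phi^{-1}$. The function $\psi$ is concave on $[0,1]$, symmetric about $1/2$, and zero at the endpoints. Logarithms are natural, $\TT=\R/\mathbb{Z}$, and $\triangle$ is the symmetric difference. We write $x(C)=\sum_{i\in C}x_i$ and $y_+=\max(y,0)$.

\section{Problem Formulation}\label{sec:problem}

The agents $\VV=\{1,\dots,N\}$ move in the plane according to
\[
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|_\infty\le u_{max}.
\]
They start at rest at the points $p_i^*$ of the desired formation. The sensing graph $\GG$ on $\VV$ is fixed, undirected and connected, and $\NN[i]$ consists of $i$ and its neighbors. A configuration is \emph{safe} if it respects the minimum separation, avoids the unsafe regions, and keeps all edges of $\GG$ within sensing range. We assume that for some $h>0$ every configuration with $\|p_i-p_i^*\|\le h$ for all $i$ is safe. The formation is \emph{attained} if $p_i-p_j\to p_i^*-p_j^*$ and $v_i-v_j\to0$ for all $i,j$.

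\begin{definition}
Missions: There are $M\ge2$ missions, given by pairwise disjoint Borel sets of planar trajectories. Each set is invariant under adding a term that tends to zero together with its derivative. The event $A_\theta$ that mission $\theta$ is accomplished occurs when $p_i-p_i^*$ belongs to the $\theta$th set for all $i$. Each mission has a \emph{plan}, that is, a safe law on $\GG$ that makes no use of roles, attains the formation, and accomplishes the mission whenever it is started from the initial state.
\end{definition}

Converging to one of $M$ regions at positive distance from each other is an example. So is tracking one of $M$ distinct constant velocities. The existence of plans says only that each mission could be carried out if every agent knew it.

The index $\theta$ is known to a set $\LL\subseteq\VV$ of leaders. An agent knows its own role and no other.

\begin{definition}
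Control law: In each sampling period, each agent selects an \emph{action} in a standard Borel space. The action consists of its input over that period and any other signal it shows. We number the actions as steps $n=1,2,\dots$, taking the agents in cyclic order. An action of agent $i$ is drawn from a Borel probability kernel given the earlier actions of $\NN[i]$. The kernel may depend on the role of $i$ and, if $i$ is a leader, on $\theta$. The law is \emph{admissible} if, for every $\theta$ and $\LL$, it is almost surely safe and attains the formation.
\end{definition}

The sampling period is arbitrary. Private randomness and memory are covered, by the last paragraph of \ref{app:screen}, but secrets shared in advance are not. We write $P_\LL^\theta$ for the resulting probability law. The leaderless law $P_\emptyset$ does not depend on $\theta$. Under an admissible law, $A_\theta$ is almost surely determined by the actions of any single agent.

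\begin{definition}
Observer: Watching agent $i$ costs $w_i\ge0$, and the budget is $f\ge\min_iw_i$. An observer knows the control law and $\theta$. Before the start it chooses a set $W$ with $w(W)\le f$, unknown to the team. A \emph{passive} observer records all actions of $W$. An \emph{active} observer may in addition, after each action of a watched agent, choose what each neighbor senses of that action. The \emph{view} consists of the observer's records and its own random choices.
\end{definition}

Unit costs describe an observer that can watch any $f$ agents. Success and safety are evaluated without falsification. We use two notions of stealth, each relative to a class of observers.

\begin{definition}
Stealth: A law is \emph{anonymous for $k$ leaders} if, for each $\theta$ and each observer, the view has the same distribution for all $\LL$ with $|\LL|=k$. It is \emph{$\mu$-stealthy} if, for each $\theta,\LL,i$, each observer and each event $B$ of its view,
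\begin{equation}\label{eq:stealth}
P^\theta_{\LL\triangle\{i\}}(B)\le\Phi\big(\Phi^{-1}(P^\theta_\LL(B))+\mu\big).
\end{equation}
\end{definition}

Condition \eqref{eq:stealth} is Gaussian differential privacy \cite{Dong2022} for the role of $i$. Even with all other roles known, deciding whether $i$ leads is at least as hard as telling $N(\mu,1)$ from $N(0,1)$ with one sample.

We have two objectives.
\begin{enumerate}
\item Find the values of $k$ for which an anonymous law accomplishes every mission with every set of $k$ leaders.
\item When the events $\{i\in\LL\}$ are independent with probabilities $b_i$, find
\begin{equation}\label{eq:value}
P^*=\sup\ \min_\theta\ \E\,P^\theta_\LL(A_\theta),
\end{equation}
where the supremum is over admissible laws that are $\mu$-stealthy against active observers.
\end{enumerate}

\section{Main Algorithms and Results}\label{sec:main}

Both controllers have the same form. Each agent draws a private input $z_i\in\TT^M$, and this is the only place where its role enters. The team computes $\sum_iz_i$ by small movements, decodes a mission from the sum, and runs the plan of that mission. Section~\ref{sec:fences} introduces the graph quantities that determine the inputs, and Section~\ref{sec:motion} describes the movements.

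\subsection{Fenced Sets and the Steering Norm}\label{sec:fences}

For $C\subseteq\VV$, let $\partial C$ be the set of endpoints, on both sides, of the edges between $C$ and $\VV\setminus C$.

\begin{definition}
A set $C$ is \emph{fenced} if $w(\partial C)\le f$. Two agents lie in the same \emph{cell} if no fenced set contains exactly one of them, and $n_*$ is the size of a largest cell. A set $I\subseteq\VV$ is \emph{isolable} if there are pairwise disjoint fenced sets $C_i\ni i$, one for each $i\in I$. The \emph{steering norm} of $b\in[0,1]^N$ is
\begin{equation}\label{eq:norm}
\|b\|_\GG=\max\Big\{\sum_ib_ia_i:\ a\ge0,\ \sum_{i\in I}a_i^2\le1\text{ for all isolable }I\Big\}.
\end{equation}
\end{definition}

The notation suppresses $w$ and $f$. Since $\VV$ is fenced, every singleton is isolable, and so $\|b\|_2\le\|b\|_\GG\le\|b\|_1$. Let $\GG_W$ be the graph obtained from $\GG$ by deleting the edges with both endpoints in $W$. If $w(W)\le f$, every component $C$ of $\GG_W$ is fenced, because $\partial C\subseteq W$.

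\begin{lemma}\label{lem:minmax}
For every $d\in\R^N$ with $d\ge0$,
\[
\min\big\{x(\VV):\ x\ge0,\ x(C)\ge d_i\text{ for all fenced }C\text{ and }i\in C\big\}
=\max_{I\text{ isolable}}d(I).
\]
\end{lemma}

The proof is in \ref{app:minmax}. The left side is the least total noise variance that surrounds each agent $i$ with variance $d_i$, whichever set is watched. The lemma says that disjoint fenced sets are the only obstruction, although fenced sets may cross.

\subsection{Safe Summation by Motion}\label{sec:motion}

Let $\tau=2\sqrt{h/u_{max}}$. To \emph{display} a number $y\in[0,1)$, an agent accelerates along the first axis at $yu_{max}$ for time $\tau/2$, and at $-yu_{max}$ for the same time. It is then at rest at offset $hy$, and it returns by the opposite move. All agents display in lockstep. A neighbor recovers $y$ from one exact relative position measurement and the number it is displaying itself. An element of $\TT^M$ takes $M$ displays. The procedure is as follows.
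\begin{enumerate}
\item For each neighbor $j$, agent $i$ displays an independent uniform key $\eta_{ij}\in\TT^M$ in an agreed time slot.
\item Agent $i$ forms $y_i=z_i+\sum_{j\in\NN[i]\setminus\{i\}}(\eta_{ij}-\eta_{ji})$.
\item Partial sums of the $y_i$ are displayed up a fixed spanning tree, and the total is displayed back down.
\item Every agent applies a common decoding rule $\TT^M\to\{1,\dots,M\}$ to the total and runs the corresponding plan.
\end{enumerate}
If $\Delta$ is the maximum degree and $D$ is the depth of the tree, the plan starts by time $2\tau M(\Delta+2D)$.

\begin{lemma}\label{lem:mask}
Let the inputs be drawn independently of the keys. The procedure is admissible, and every agent obtains $\sum_iz_i$. The view of an active observer watching $W$ can be generated from the sums $\sum_{i\in C}z_i$ over the components $C$ of $\GG_W$, by a randomized rule that does not depend on $\LL$.
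\end{lemma}

The proof is in \ref{app:mask}.

\subsection{Perfect Anonymity}

Fix a largest cell $K$, and let $e_\theta$ be the $\theta$th coordinate vector. The first controller uses
\begin{equation}\label{eq:law1}
z_i=\begin{cases}U_ie_\theta,&i\in\LL\cap K,\\ 0,&\text{otherwise,}\end{cases}
\end{equation}
with $U_i$ independent and uniform on $\TT$. It decodes the first nonzero coordinate of the total, or mission $1$ if there is none.

To show that no law does better, we use the fact that a fenced set looks like a single device from outside. Call $C\cap\partial C$ the \emph{rim} of $C$, and $C\setminus\partial C$ its \emph{interior}. For $C=\VV$, in the next lemma and its applications, we take $\partial\VV$ to be one agent of cost at most $f$. Every nonempty fenced set then has a nonempty rim.

\begin{lemma}\label{lem:screen}
Fix a law, a mission $\theta$, a nonempty fenced set $C$ and $S\subseteq C$. There are kernels $Q_n^{C,S}$, one for each step $n$ of a rim agent, that depend only on the earlier actions of $\partial C$ and have the following property. Suppose that $\LL\cap C=S$, and that the actions outside $C$ are generated by any causal mechanism without access to the interior. Then $Q_n^{C,S}$ is the conditional law of action $n$ given all earlier actions outside the interior.
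\end{lemma}

The proof is in \ref{app:screen}.

\begin{theorem}\label{thm:perfect}
Consider the setting of Section~\ref{sec:problem}, and let $1\le k\le N$.
\begin{enumerate}
\item If $k>N-n_*$, the law \eqref{eq:law1} is admissible and anonymous for $k$ leaders against active observers. Every set of $k$ leaders accomplishes every mission with probability one.
\item If $k\le N-n_*$, every admissible law that is anonymous for $k$ leaders against passive observers satisfies $P_\LL^\theta(A_\theta)=P_\emptyset(A_\theta)$ for all $\theta$ and all $|\LL|=k$. In particular, some mission succeeds with probability at most $1/M$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:perfect}. Below the threshold, anonymous leaders do no better than no leaders at all. A single leader can be hidden if and only if $\emptyset$ and $\VV$ are the only fenced sets.

\subsection{The Optimal Trade-off Between Stealth and Success}

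Let $a$ attain the maximum in \eqref{eq:norm}. Apply Lemma~\ref{lem:minmax} with $d_i=a_i^2$, and increase one entry of the minimizer if necessary. This gives $x\ge0$ with
\begin{equation}\label{eq:noise}
x(\VV)=1,\qquad x(C)\ge a_i^2\quad\text{for all fenced }C\text{ and }i\in C.
\end{equation}
Let $c_\theta=\sqrt{M/(M-1)}\,(e_\theta-\mathbf 1/M)$, which is a unit vector. The second controller uses
\begin{equation}\label{eq:law2}
\zeta_i=\sqrt{x_i}\,\xi_i+\mu a_i\mathbf 1_{\{i\in\LL\}}c_\theta,\qquad z_i=\zeta_i/R \bmod 1,
\end{equation}
where the $\xi_i$ are independent standard normal vectors in $\R^M$ and $R>0$ is a large constant. The agents represent the total in $[-\frac12,\frac12)^M$ and decode its largest coordinate, breaking ties by index.

The converse shows that every stealthy law obeys the constraints in \eqref{eq:norm}. For a fixed law and mission, put
\[
\pi(\LL)=P_\LL^\theta(A_\theta),\qquad \delta_i(\LL)=\pi(\LL\cup\{i\})-\pi(\LL\setminus\{i\}).
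\]
Thus $\delta_i$ is the influence of agent $i$ on success.

\begin{lemma}\label{lem:influence}
Let the law be admissible, let $\LL\subseteq\VV$, and let $I$ be isolable. If the law is $\mu$-stealthy against passive observers, then
\begin{equation}\label{eq:infpassive}
\Big(\sum_{i\in I}\delta_i(\LL)^2\Big)^{1/2}\le\tfrac12\sqrt{e^{\mu^2}-1}.
\end{equation}
If it is $\mu$-stealthy against active observers, and $q\ge2$ satisfies $q\mu^2\le1$, then
\begin{equation}\label{eq:infactive}
\Big(\sum_{i\in I}\delta_i(\LL)^2\Big)^{1/2}\le\mu J(\pi(\LL)),
\end{equation}
where $J(p)=\psi(p)+2q\mu\min(p,1-p)^{1-1/q}$.
\end{lemma}

The proof is in \ref{app:influence}. No observer needs to afford all the fences around $I$ at once. It is enough that each fence is affordable separately. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the setting of Section~\ref{sec:problem}, with any connected $\GG$, any costs and budget, and independent roles with probabilities $b\in[0,1]^N$. Let $0<\mu\le1$ and $s=\mu\|b\|_\GG$. The value $P^*$ in \eqref{eq:value} satisfies the following.
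\begin{enumerate}
\item For $M=2$,
\[
\Phi(s)-4\mu\le P^*\le\Phi(s)+10\mu .
\]
\item For every $M$, with $q=\max(2,\log M)$,
\begin{equation}\label{eq:upper}
P^*\le\Phi\big(\Phi^{-1}(1/M)+(1+7q\mu)s\big)+3q\mu .
\end{equation}
Along any sequence of problems with $M\to\infty$ and $\mu\log M\to0$,
\[
P^*\to\begin{cases}1,&\text{if }\liminf s/\sqrt{2\log M}>1,\\ 0,&\text{if }\limsup s/\sqrt{2\log M}<1.\end{cases}
\]
\item If stealth is required only against passive observers, the corresponding value is at most $1/M+\frac23s$.
\end{enumerate}
The lower bounds are given by the law \eqref{eq:law2} as $R\to\infty$.
\end{theorem}

The proof is in \ref{app:main}.

\begin{remark}
For two missions, falsification affects the constant but not the order of the requirement on $s$. To succeed with probability $3/4$, one needs $s\ge3/8$ even against passive observers. Against active observers, $s=0.68$ suffices when $\mu$ is small enough.
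\end{remark}

\begin{remark}
By Lemma~\ref{lem:minmax}, $\|b\|_\GG$ is the maximum of $\sum_ib_ia_i$ over all nonnegative $(a,x)$ satisfying \eqref{eq:noise}. A fenced set $C$ is a union of components of $\GG_{\partial C}$, so only components need to be checked. With unit costs and fixed $f$, the controller is therefore found from a convex program with $O(N^{f+1})$ constraints.
\end{remark}

\section{Examples}\label{sec:examples}

We evaluate the limits in closed form for three cases. Throughout, $b_i=k/N$, so that $k$ is the expected number of leaders.

\subsection{An observer of one neighborhood}

Suppose that $w(\NN[i])\le f$ for every $i$, so the observer can see as much as any one agent senses. All singletons are fenced. Hence $n_*=1$, and perfect anonymity is impossible unless every agent leads. Moreover $\VV$ is isolable, so $\|b\|_\GG=k/\sqrt N$. These are also the values for an observer that watches the whole team. In the regime of Theorem~\ref{thm:main}(2), selecting one of $M$ targets takes
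\[
k\sim\frac{\sqrt{2N\log M}}{\mu}
\]
leaders, whenever that many agents are available.

\subsection{A known watched set}

Let the cost be zero on a nonempty set $W$ and larger than $f$ elsewhere. Let the components of $\GG_W$ have sizes $n_1,\dots,n_m$. The fenced sets are the unions of components, and a set is isolable exactly when it contains at most one agent from each. Therefore
\[
n_*=\max_jn_j,\qquad \|b\|_\GG=k\Big(\sum_j(n_j/N)^2\Big)^{1/2}.
\]
The sum is the probability that two independently chosen agents are connected in $\GG_W$.

\subsection{A line formation}

Let $\GG$ be a path with $N\ge3$ agents and unit costs. For $f=1$, only $\emptyset$ and $\VV$ are fenced. For $f=2$, the fenced sets are the initial and final segments, so the isolable sets are those with at most two elements. Averaging $a_i+a_j\le\sqrt2$ over all pairs shows that $a_i=1/\sqrt2$ is optimal. For $f\ge3$, every singleton is fenced. This gives the following values.
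\begin{center}
\begin{tabular}{c|c|c}
Budget & Leaders needed for anonymity & $\|b\|_\GG$\\ \hline
$f=1$ & $1$ & $k$\\
$f=2$ & $N$ & $k/\sqrt2$\\
$f\ge3$ & $N$ & $k/\sqrt N$
\end{tabular}
\end{center}
Watching a second agent destroys perfect anonymity. It costs only a factor $\sqrt2$ in $\mu$-stealthy steering, since the two end agents can supply all the noise. Watching a third raises the number of leaders needed for two missions from order $1/\mu$ to order $\sqrt N/\mu$. The norm is finite even for $f=1$ because \eqref{eq:stealth} also hides the difference between one leader and none.

\section{Conclusion and Future work}\label{sec:conclusion}

On a fixed sensing graph, the ability of leaders to hide is governed by the sets that an observer can fence off. The largest cell gives the exact threshold for perfect anonymity. The steering norm gives the optimal success probability under small leakage, in the regimes of Theorem~\ref{thm:main}. Safety, saturation and the absence of velocity measurements do not lower these limits. The controllers do rely on exact sensing, a common clock and a start in formation, and they take the plans as given. Questions left open include: (i) the sharp constant against passive observers, (ii) observers that change the watched set over time, and teams that change their sensing graph, and (iii) noisy sensing by the agents and by the observer.

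\appendix

\section{Proof of Lemma \ref{lem:minmax}}\label{app:minmax}

\begin{proof}
Let $\kappa(C)=w(\partial C)$. We first show that
\begin{equation}\label{eq:posi}
\kappa(A\setminus B)+\kappa(B\setminus A)\le\kappa(A)+\kappa(B).
\end{equation}
An agent $i$ lies in $\partial C$ exactly when $C$ splits $\NN[i]$, meaning that $\NN[i]$ meets both $C$ and its complement. If one of the two differences splits $\NN[i]$, then $A$ or $B$ does. If both differences split it, then it meets both, so both $A$ and $B$ split it. Summing with weights $w_i$ gives \eqref{eq:posi}. In particular, if $A$ and $B$ are fenced, then so is at least one of $A\setminus B$ and $B\setminus A$.

If $x$ is feasible and $I$ is isolable, then $x(\VV)\ge\sum_{i\in I}x(C_i)\ge d(I)$. It remains to construct a pair with equality.

Number the agents so that $d_1\le\dots\le d_N$. For $i=1,\dots,N$ in turn, let $x_i$ be the smallest nonnegative number such that $x(C)\ge d_i$ for every fenced $C$ with largest element $i$. By the ordering, $x$ is feasible. If $x_i>0$, there is a fenced set with largest element $i$ and $x(C)=d_i$. Let $C_i$ be an inclusion-minimal such set.

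We claim that if $x_i,x_j>0$, $i\notin C_j$ and $j\notin C_i$, then $C_i\cap C_j=\emptyset$. Suppose not. One of the two differences is fenced, say $C_i\setminus C_j$. It is a proper subset of $C_i$ with largest element $i$, and
\[
d_i\le x(C_i\setminus C_j)\le x(C_i)=d_i.
\]
This contradicts the minimality of $C_i$.

Now scan the agents with $x_i>0$ in decreasing order. Put $i$ into $I$ if it lies in no $C_j$ with $j$ already in $I$. For $i<j$ in $I$, we have $i\notin C_j$ by construction, and $j\notin C_i$ because $i=\max C_i$. By the claim, the sets $C_i$, $i\in I$, are pairwise disjoint, so $I$ is isolable. They cover the support of $x$, and hence $x(\VV)=\sum_{i\in I}x(C_i)=d(I)$.
\end{proof}

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}

\begin{proof}
Displays respect the input bound and keep agent $i$ within distance $h$ of $p_i^*$, so they are safe. The keys cancel in $\sum_iy_i=\sum_iz_i$. All agents therefore run the same plan, starting from the initial state, and the law is admissible.

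Choose a spanning tree in each component of $\GG_W$. Every edge of this forest has an endpoint $i\notin W$. Choose one such endpoint, and call the key $\eta_{ij}$ that it displays for this edge \emph{hidden}. A hidden key can be neither recorded nor falsified. During stage 1, each watched agent displays only its own keys. The other keys, the observer's random choices, and its falsifications in stage 1 are therefore jointly independent of the hidden keys and the inputs. Their distribution does not depend on $\LL$. Condition on all of them.

Then $y=z+o+g$, where $o$ is a known offset and $g\in(\TT^M)^N$ is the contribution of the hidden keys. The map from the hidden keys to $g$ is a group isomorphism onto the vectors that sum to zero on every component, as one sees by removing leaves one at a time. So $g$ is uniform on that subgroup and independent of $z$. Given $z$, the vector $y$ is thus uniform on a coset determined by $o$ and the component sums of $z$. Everything after stage 2 depends on the roles and the hidden keys only through $y$. This gives the required rule.
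\end{proof}

\section{Proof of Lemma \ref{lem:screen}}\label{app:screen}

\begin{proof}
We show by induction on $n$ that the conditional law of the past interior actions, given all other past actions, has a version $\rho_n$ that depends only on the past actions of $\partial C$ and not on the outside mechanism.

At a step of an interior agent, its kernel involves only actions of $C$, and we extend $\rho_n$ by that kernel. At a step outside $C$, the new action is conditionally independent of the interior, and $\rho_n$ is unchanged. At a step of a rim agent, its kernel involves only actions of the interior and of $\partial C$. Together with $\rho_n$, it defines a joint law for the interior past and the new action, depending measurably on the past of $\partial C$. Disintegrate this law with respect to the new action. On standard Borel spaces this can be done measurably in the parameter. The marginal is $Q_n^{C,S}$, and the conditional law is $\rho_{n+1}$.
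\end{proof}

We use the lemma as follows. Given disjoint nonempty fenced sets, the \emph{reduced record} is the sequence of all actions outside their interiors. If $C$ and $C'$ are two of the sets, then $\partial C$ contains no interior agent of $C'$. We may therefore apply the lemma to one set after another. The reduced record is generated by the kernels $Q_n^{C,\LL\cap C}$ at the rim steps of each $C$, and by the original kernels at the remaining steps. It contains all actions of at least one agent. For an admissible law, it therefore determines $A_\theta$ almost surely, by the same rule for every $\LL$.

The same induction, with the private state of one agent in place of the interior, replaces an agent with private randomness and memory by kernels of the form used in Section~\ref{sec:problem}.

\section{Proof of Theorem \ref{thm:perfect}}\label{app:perfect}

\begin{proof}
(1) If $k>N-n_*$, every set of $k$ leaders meets $K$. The total of \eqref{eq:law1} is then $Ue_\theta$ with $U$ uniform on $\TT$, whatever the size of $\LL\cap K$. Decoding is correct almost surely. The components of $\GG_W$ are fenced, so $K$ lies in one of them. That component has sum $Ue_\theta$, and the others have sum zero. Lemma~\ref{lem:mask} gives admissibility and anonymity.

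(2) The function $\kappa$ of \ref{app:minmax} is symmetric under complementation, and so \eqref{eq:posi} makes it submodular. We use the Gomory--Hu theorem for symmetric submodular functions \cite{Gomory1961,Goemans1995}. It provides a tree on $\VV$ such that, for each tree edge $ij$, the partition obtained by deleting that edge minimizes $\kappa$ among all partitions separating $i$ from $j$.

Contract the tree edges whose value exceeds $f$. The ends of a contracted edge lie in the same cell, and each remaining edge defines a fenced set. The nodes of the contracted tree are therefore exactly the cells. Root this tree, and call the union of a cell with all its descendants a \emph{branch}. Every branch is fenced.

Fix $\theta$. Call a branch $C\ne\VV$ \emph{mute} if, for every $|\LL|=k$ and every rim step $n$, we have $Q_n^{C,\LL\cap C}=Q_n^{C,\emptyset}$ at $P^\theta_\LL$-almost every history. We prove that all such branches are mute, by induction from the leaves.

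Let $C$ be a branch, consisting of a cell $K'$ and mute branches $C_1,\dots,C_m$, where $m=0$ is allowed. Since $k\le N-n_*$, there is a set $\LL$ of $k$ leaders disjoint from $K'$. Form the reduced record of $C_1,\dots,C_m$. Its generating kernels under $\LL$ and under $\LL\setminus C$ agree at $P^\theta_\LL$-almost every history. By induction on the steps,
\begin{equation}\label{eq:same}
\text{the reduced record has the same law under }\LL\text{ and }\LL\setminus C.
\end{equation}

Suppose that $C\ne\VV$. No agent of $\partial C$ is interior to any $C_j$, so \eqref{eq:same} applies to the actions of $\partial C$. A passive observer can watch $\partial C$. By anonymity, these actions also have the same law under any other set $\LL'$ of $k$ leaders. By Lemma~\ref{lem:screen}, both $Q_n^{C,\LL'\cap C}$ and $Q_n^{C,\emptyset}$ are then versions of one conditional distribution. They agree almost everywhere, so $C$ is mute.

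Finally take $C=\VV$. Now \eqref{eq:same} gives $P_\LL^\theta(A_\theta)=P_\emptyset(A_\theta)$ for one set of $k$ leaders. Watching any one agent reveals $A_\theta$, so anonymity extends the equality to all such sets. The events $A_\theta$ are disjoint, so one of them has $P_\emptyset(A_\theta)\le1/M$.
\end{proof}

\section{Proof of Lemma \ref{lem:influence}}\label{app:influence}

\begin{proof}
Assume $I\ne\emptyset$, take disjoint fenced sets $C_i\ni i$ for $i\in I$, and form their reduced record. Let $P$ be its law under $\LL$, with generating kernels $Q_n$, and let $P_i$ be its law under $\LL\triangle\{i\}$. The kernels $Q_n'$ generating $P_i$ differ from $Q_n$ only at the rim steps of $C_i$. We call these \emph{$i$-steps}. No step is an $i$-step for two different $i$.

It suffices to bound the Euclidean norm of $(P_i(A)-P(A))_{i\in I}$ for an arbitrary event $A$ of the reduced record, with $p=P(A)$ in place of $\pi(\LL)$. Both bounds are continuous in $p$. Approximating $A$ in the measure $P+\sum_iP_i$, we may assume that it depends on finitely many steps of the reduced record, numbered $1,\dots,T$.

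\medskip
\emph{Step 1: likelihood ratios.} A \emph{probe} of $C_i$ is any causal mechanism that generates the steps other than the $i$-steps. An active observer watching $\partial C_i$ can realize every probe. It simulates the mechanism and shows the simulated actions of $\partial C_i\setminus C_i$ to their neighbors in $C_i$. The true mechanism is a probe too, and a passive observer then sees the actions of $\partial C_i$. In the passive case we consider only this probe. For a probe $e$, let $P^e$ and $P_i^e$ be the laws obtained by using $Q_n$ and $Q_n'$, respectively, at the $i$-steps.

The two kernels have jointly measurable densities with respect to $Q_n+Q'_n$. The histories at which $Q_n'$ is not absolutely continuous with respect to $Q_n$ have $P_i^e$-probability zero. Otherwise the observer would see an event with positive probability under $P^e_i$ and probability zero under $P^e$, contrary to \eqref{eq:stealth}. We may therefore replace $Q_n'$ by $Q_n$ at these histories without changing any $P_i^e$ under consideration.

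Let $\Lambda_{i,n}$ be the product of the densities $dQ_l'/dQ_l$ over the $i$-steps $l\le n$, and put $\Lambda_i=\Lambda_{i,T}$. Each factor has conditional mean one. Moreover $\Lambda_i=dP_i^e/dP^e$, and $\Lambda_i$ is determined by the view. In particular,
\begin{equation}\label{eq:cov}
P_i(A)-P(A)=\E_P[\mathbf 1_A(\Lambda_i-1)].
\end{equation}

Let $\Gamma=e^{\mu G-\mu^2/2}$ with $G$ standard normal. For $\lambda\in\R$, apply \eqref{eq:stealth} to $B=\{\Lambda_i>\lambda\}$, and write $\beta=P^e(B)$. This gives
\begin{align}
\E_{P^e}(\Lambda_i-\lambda)_+&=P_i^e(B)-\lambda\beta\le\Phi(\Phi^{-1}(\beta)+\mu)-\lambda\beta\notag\\
&=\E\big[(\Gamma-\lambda)\mathbf 1_{\{G>-\Phi^{-1}(\beta)\}}\big]\le\E(\Gamma-\lambda)_+.\label{eq:call}
\end{align}

\medskip
\emph{Step 2: passive observers.} Integrating \eqref{eq:call} over $\lambda\ge0$ gives $\E_P\Lambda_i^2\le\E\Gamma^2=e^{\mu^2}$. For $i\ne j$, the factors of $\Lambda_i$ and $\Lambda_j$ belong to different steps, so $\E_P\Lambda_i\Lambda_j=1$. The variables $\Lambda_i-1$ are thus centered and orthogonal, with variance at most $e^{\mu^2}-1$. Bessel's inequality applied to $\mathbf 1_A-p$, together with \eqref{eq:cov} and $p(1-p)\le1/4$, proves \eqref{eq:infpassive}.

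\medskip
\emph{Step 3: comparison with independent variables.} Now assume stealth against active observers. Let $\Gamma_i=e^{\mu G_i-\mu^2/2}$, $i\in I$, be independent copies of $\Gamma$. We claim that, for every nonnegative convex function $F$,
\begin{equation}\label{eq:compare}
\E_PF\big((\Lambda_i)_{i\in I}\big)\le\E F\big((\Gamma_i)_{i\in I}\big).
\end{equation}
For a history $H$ and a next action $\alpha$, define $\gamma_{i,T}(H,\lambda)=(\Lambda_i(H)-\lambda)_+$ and, backwards in $n$,
\[
\gamma_{i,n-1}(H,\lambda)=
\begin{cases}
\int\gamma_{i,n}(H\alpha,\lambda)\,Q_n(d\alpha\mid H),&n\text{ an }i\text{-step},\\[2pt]
\operatorname{ess\,sup}_{\alpha}\gamma_{i,n}(H\alpha,\lambda),&\text{otherwise.}
\end{cases}
\]
The essential supremum is with respect to $Q_n(\cdot\mid H)$. It is Borel in $H$, being a limit of $L^r$ norms. By induction, $\gamma_{i,n}(H,\cdot)$ is nonnegative, convex and nonincreasing, and it equals $\Lambda_{i,n}(H)-\lambda$ for $\lambda\le0$.

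Fix $\lambda$ and $\epsilon>0$. Consider the probe that draws each of its steps from $Q_n(\cdot\mid H)$ conditioned on $\gamma_{i,n}(H\alpha,\lambda)\ge\gamma_{i,n-1}(H,\lambda)-\epsilon$, which is an event of positive probability. For this probe, $\E_{P^e}(\Lambda_i-\lambda)_+\ge\gamma_{i,0}(\lambda)-T\epsilon$. Combining this with \eqref{eq:call} and the recursion gives
\begin{equation}\label{eq:gamma}
\E_P\gamma_{i,n}(H,\lambda)\le\gamma_{i,0}(\lambda)\le\E(\Gamma-\lambda)_+.
\end{equation}
Hence $\gamma_{i,n}(H,\lambda)\to0$ as $\lambda\to\infty$, for $P$-almost every $H$. At such histories,
\[
\gamma_{i,n}(H,\lambda)=\int(y-\lambda)_+\,\nu_{i,n}(dy\mid H)
\]
for a unique probability measure $\nu_{i,n}$ on $[0,\infty)$. Its mean is $\Lambda_{i,n}(H)$. Its tail function is minus the right derivative of $\gamma_{i,n}$, so it depends measurably on $H$.

Recall that, for two measures with equal means, ordering the integrals of all functions $(y-\lambda)_+$ orders the integrals of all convex functions. This is the convex order. If $n$ is not an $i$-step, then almost surely $\nu_{i,n}$ is below $\nu_{i,n-1}$ in this order, since the means agree and it suffices to compare at rational $\lambda$. If $n$ is an $i$-step, the conditional average of $\nu_{i,n}$ is $\nu_{i,n-1}$.

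Let $V_n=\int F\,d\bigotimes_{i\in I}\nu_{i,n}$. For each $i$ such that $n$ is not an $i$-step, replace $\nu_{i,n}$ by $\nu_{i,n-1}$. This can only increase the integral. At most one factor then still depends on action $n$, and averaging it gives $\E_PV_n\le\E_PV_{n-1}$. Now $V_T=F((\Lambda_i)_i)$, and \eqref{eq:gamma} gives $V_0\le\E F((\Gamma_i)_i)$. This proves \eqref{eq:compare}.

\medskip
\emph{Step 4: the Gaussian estimate.} If $p\in\{0,1\}$, then \eqref{eq:cov} vanishes, so let $0<p<1$. For a unit vector $t\in\R^I$, set $Y=\sum_it_i(\Lambda_i-1)$ and $Y'=\sum_it_i(\Gamma_i-1)$. Since $Y'$ has no atoms, we can choose $\lambda$ so that $A'=\{Y'>\lambda\}$ has probability $p$. By \eqref{eq:compare},
\[
\E_P[\mathbf 1_AY]\le\lambda p+\E_P(Y-\lambda)_+\le\lambda p+\E(Y'-\lambda)_+=\E[\mathbf 1_{A'}Y'].
\]
Expand in Hermite polynomials:
\[
Y'=\mu Z+\sum_{m\ge2}Y_m,\qquad Z=\sum_it_iG_i,\qquad Y_m=\frac{\mu^m}{m!}\sum_it_i\,\mathrm{He}_m(G_i).
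\]
Here $Z$ is standard normal. Among events of probability $p$, its upper tail maximizes the integral of $Z$, so $\E[\mathbf 1_{A'}Z]\le\psi(p)$. Also $\|Y_m\|_{L^2}=\mu^m/\sqrt{m!}$. Gaussian hypercontractivity \cite[Ch.~5]{Janson1997} states that $\|Y_m\|_{L^q}\le(q-1)^{m/2}\|Y_m\|_{L^2}$ for elements of the $m$th Wiener chaos and $q\ge2$. Since $q\mu^2\le1$, the remainder $Y''=\sum_{m\ge2}Y_m$ satisfies
\[
\|Y''\|_{L^q}\le q\mu^2\sum_{m\ge2}\frac1{\sqrt{m!}}\le2q\mu^2.
\]
The remainder is centered, so H\"older's inequality can be applied on $A'$ or on its complement. This yields $\E[\mathbf 1_{A'}Y'']\le2q\mu^2\min(p,1-p)^{1-1/q}$. Altogether $\E_P[\mathbf 1_AY]\le\mu J(p)$. Maximizing over $t$ and using \eqref{eq:cov} proves \eqref{eq:infactive}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Stealth of the controller.} The law \eqref{eq:law2} is admissible by Lemma~\ref{lem:mask}. Fix $W$, $\LL$ and $i$. The sums $\sum_{j\in C}\zeta_j$ over the components $C$ of $\GG_W$ are independent normal vectors, with covariance $x(C)$ times the identity. Changing the role of $i$ alters only the sum of its own component $C$, shifting the mean by a vector of length $\mu a_i$. By \eqref{eq:noise}, this length is at most $\mu\sqrt{x(C)}$. The Neyman--Pearson lemma gives \eqref{eq:stealth} for every randomized test based on these sums. By Lemma~\ref{lem:mask}, it holds for every event of the view.

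\medskip
\emph{Lower bounds.} Let $X=\mu\,a(\LL)$. Since $a_i\le1$,
\begin{equation}\label{eq:moments}
\E X=s,\qquad \operatorname{Var}X\le\mu^2\sum_ib_ia_i^2\le\mu s.
\end{equation}
Given $\LL$, the total $\sum_i\zeta_i$ is $Xc_\theta$ plus a standard normal vector. As $0\le X\le\mu N$, the probability that reduction modulo $1$ affects the decoding tends to zero as $R\to\infty$. Thus, with $G_1,\dots,G_M$ independent standard normal variables, independent of $X$,
\begin{equation}\label{eq:lower}
P^*\ge\Pr\Big(\sqrt{\tfrac{M}{M-1}}\,X+G_1>\max_{m\ge2}G_m\Big).
\end{equation}

For $M=2$, the right side is $\E\Phi(X)$. The case $s=0$ is immediate. For $s>0$ and $y\ge0$, we have
\[
\Phi(y)\ge\Phi(s)+\varphi(s)(y-s)-\frac{4(y-s)^2}{s}.
\]
If $s<1$, this follows from $|\Phi''|\le1$. If $y\ge s/2$, it follows from $|\Phi''(u)|=u\varphi(u)\le2/s$ for $u\ge s/2$. In the remaining case the right side is negative. Taking expectations and using \eqref{eq:moments} gives $P^*\ge\Phi(s)-4\mu$.

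Now let $M\to\infty$ with $\liminf s/\sqrt{2\log M}>1$. By \eqref{eq:moments}, $X/s\to1$ in probability. The maximum in \eqref{eq:lower} exceeds $\sqrt{2\log M}$ with probability at most $M\Phi(-\sqrt{2\log M})$, which tends to zero. Hence $P^*\to1$.

\medskip
\emph{Upper bounds.} Take any admissible $\mu$-stealthy law, and choose $\theta$ with $P_\emptyset(A_\theta)\le1/M$. For $t\in[0,1]$, let $\LL_t$ contain each agent $i$ independently with probability $tb_i$, and set $p(t)=\E\pi(\LL_t)$. Then $p(0)\le1/M$, and we must bound $p(1)$. The expectation is affine in each inclusion probability, so
\[
p'(t)=\E\sum_ib_i\,\delta_i(\LL_t).
\]
By \eqref{eq:norm}, a vector $\delta$ whose restriction to each isolable set has Euclidean norm at most $c$ satisfies $\sum_ib_i|\delta_i|\le c\|b\|_\GG$.

Against passive observers, \eqref{eq:infpassive} therefore gives
\[
p'\le\tfrac12\sqrt{e^{\mu^2}-1}\,\|b\|_\GG\le\tfrac12\sqrt{e-1}\,s\le\tfrac23s.
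\]
This proves part (3).

Against active observers, we may assume $q\mu^2\le1$, since otherwise $3q\mu>1$ and \eqref{eq:upper} is trivial. The function $J$ is concave, so \eqref{eq:infactive} and Jensen's inequality give
\begin{equation}\label{eq:ode}
p'(t)\le s\,\E J(\pi(\LL_t))\le sJ(p(t)).
\end{equation}
Let $\sigma=(1+7q\mu)s$ and $\bar p(t)=\Phi(\Phi^{-1}(1/M)+\sigma t)$, so that $\bar p\,'=\sigma\psi(\bar p)$.

For $1/M\le p\le1/2$, we have $p^{1-1/q}\le ep$, and $\psi(p)\ge2\varphi(0)p$ by concavity. Since $e/\varphi(0)<7$, it follows that $J(p)\le(1+7q\mu)\psi(p)$. By \eqref{eq:ode}, $\Phi^{-1}(p(t))$ grows at rate at most $\sigma$ in this range. Therefore $p\le\bar p$ until $\bar p$ reaches $1/2$.

At any later time with $p>\bar p$, we have $\psi(p)\le\psi(\bar p)$ and $(1-p)^{1-1/q}\le\sqrt{1-\bar p}$. At such times,
\[
(p-\bar p)'\le2q\mu\sigma\sqrt{1-\bar p}.
\]
Integrating, and using $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$, we obtain
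\[
p(1)-\bar p(1)\le2q\mu\int_0^\infty\sqrt{\Phi(-u)}\,du\le\sqrt{2\pi}\,q\mu\le3q\mu.
\]
This is \eqref{eq:upper}. Since $\Phi^{-1}(1/M)=-(1+o(1))\sqrt{2\log M}$, it implies the remaining limit in part (2). For $M=2$, it gives
\[
P^*\le\Phi((1+14\mu)s)+6\mu\le\Phi(s)+14\mu\,s\varphi(s)+6\mu\le\Phi(s)+10\mu,
\]
because $s\varphi(s)\le1/4$. This completes part (1).
\end{proof}

\end{document}
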